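# A Level-Set Proof of Linear Convergence for the Multiobjective Barzilai-Borwein Method with Variable Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Tang and Yang introduced a Barzilai-Borwein descent method with variable metrics (BBDMO_VM) for multiobjective optimization. Their main theorem says that, for strongly convex objectives, the iterates converge to a Pareto solution and a merit function decreases at an explicit linear rate. We derive both assertions from one elementary inequality on level sets. It shows that the level sets of the iterates shrink to a single point, which is then both the limit and a Pareto solution. Combined with the arithmetic-geometric mean inequality, it also gives the rate, with the stated constant. The same argument proves the extension to problems with some linear objectives.

**Keywords:** Multiobjective optimization · Barzilai-Borwein method · Level set · Linear convergence

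## 1 Introduction

We consider the problem
$$\min_{x\in\mathbb R^n}F(x),\tag{MOP}$$
where the components $F_1,\dots,F_m$ of $F$ are continuously differentiable and optimality is meant in the sense of Pareto. Descent methods for (MOP), such as that of Fliege and Svaiter [8], lower all objectives at every step. The method BBDMO_VM of Chen, Tang and Yang [3] measures directions in a variable metric and scales each gradient by its own Barzilai-Borwein quotient.

The main result on this method is [3, Theorem 5.3], which is extended to problems with linear objectives in [3, Theorem 5.4]. Each theorem asserts convergence of the iterates and a linear rate. Earlier work treats these two assertions by different tools.

### 1.1 Convergence of the iterates

The usual argument extracts an accumulation point, shows that it is Pareto critical, passes from criticality to optimality, and then proves that the whole sequence converges. In [3] the last step rests on a second-order sufficient condition, and the proofs are deferred to Chen, Li and Yang [1]. For proximal gradient methods, this step is a contraction estimate in [12, Theorem 5.3] and a quasi-Fejér argument in [2, Theorem 4.2].

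### 1.2 Linear rates

Fliege, Vaz and Vicente [9] obtained a linear rate for steepest descent. Tanabe, Fukuda and Yamashita [12, Theorem 5.4] showed that sufficient decrease and a Polyak-Łojasiewicz inequality together contract a merit function $u_0$. They verify that inequality by comparing $u_0$ with a second family of merit functions $w_\ell$.

The proof in [3] follows this route and rescales a chain of max-min problems. A further max-min problem is needed for linear objectives. Later work treats a Euclidean proximal version [6, Theorem 5.1], and subspace variants under an error bound [5, Theorem 4.2], [7]. The method itself is developed further in [4]. Our comparison is with the arguments in [2, 3, 5, 6, 12], as we have not examined the linear convergence proofs in [4, 7].

It is natural to ask whether one estimate can replace both lines of argument. We show that it can.

- Lemma 4.1, whose proof takes three lines, bounds the points that improve on an iterate by a margin $\rho\ge0$.
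- The case $\rho=0$ gives convergence and Pareto optimality together. No accumulation points, criticality theory or second derivatives are needed.
- The case $\rho>0$ gives the rate of [3], with no second merit function and no auxiliary max-min problem.

Several ingredients are known. The stepsize bound is standard, and the passage from an error bound to a contraction is that of [12]. Summing convexity inequalities with the dual variables as weights also occurs in [9, 12]. As we recall it, Prudente and Souza [11] bound the distance to an already established limit point by a multiple of the norm of the steepest descent direction. Here such an estimate is applied to a whole level set, before any limit is known, and with a margin. The bounds on dual variables in Section 4.3 come from [3, Proposition 5.2] and [6, Proposition 4.3]. Everything we use from these papers is proved below.

Section 2 fixes notation, and Section 3 recalls the method. Section 4 proves the two theorems, and Section 5 concludes.

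## 2 Preliminaries

We write $[m]=\{1,\dots,m\}$, $\Delta_m$ for the unit simplex and $\|\cdot\|$ for the Euclidean norm. For a symmetric positive definite matrix $B$, let $\|v\|_B=\langle v,Bv\rangle^{1/2}$. The symbol $\preceq$ denotes the componentwise order on vectors and the semidefinite order on matrices.

**Definition 2.1.** A point $x^*$ is a *Pareto solution* if $F(y)\preceq F(x^*)$ implies $F(y)=F(x^*)$.

**Definition 2.2.** A differentiable function $h$ is *$L$-smooth and $\mu$-strongly convex relative to* $\|\cdot\|_B$ if, for all $x,y$,
$$\frac\mu2\|y-x\|_B^2\le h(y)-h(x)-\langle\nabla h(x),y-x\rangle\le\frac L2\|y-x\|_B^2.\tag{1}$$

For a vector $\delta$ with positive entries, the merit function used in [3] is
$$u_0^\delta(x)=\sup_{y\in\mathbb R^n}\min_{i\in[m]}\frac{F_i(x)-F_i(y)}{\delta_i}.$$
It is nonnegative, and it is finite as soon as one objective is bounded below.

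## 3 The method BBDMO_VM

Let $B_k$ be the metric at iteration $k$. Write $\|\cdot\|_k=\|\cdot\|_{B_k}$ and $g_i^k=\nabla F_i(x^k)$. The following hypotheses of [3] are in force throughout.

**Assumption 3.1.** There are constants $a,b>0$ with $aI\preceq B_k\preceq bI$ for all $k$. The set $[m]$ is the disjoint union of a nonempty set $\mathcal N$ and a possibly empty set $\mathcal L$.

- For $i\in\mathcal N$, the function $F_i$ is $L_i^k$-smooth and $\mu_i^k$-strongly convex relative to $\|\cdot\|_k$, with $\mu_i^k\ge\delta_i>0$.
- For $i\in\mathcal L$, the function $F_i$ is linear.

**Algorithm 1 (BBDMO_VM [3]).** Fix $\sigma,\gamma\in(0,1)$, $0<\alpha_{\min}\le\alpha_{\max}$ and points $x^{-1}\ne x^0$. For $k=0,1,\dots$ do the following.

1. Let $\alpha_i^k$ be the point of $[\alpha_{\min},\alpha_{\max}]$ nearest to
$$\frac{\langle g_i^k-g_i^{k-1},x^k-x^{k-1}\rangle}{\|x^k-x^{k-1}\|_k^2}.$$
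2. Let $d^k$ minimize $\max_{i\in[m]}\langle g_i^k,d\rangle/\alpha_i^k+\frac12\|d\|_k^2$ over $d\in\mathbb R^n$. Stop if $d^k=0$.
3. Let $t_k$ be the largest $t\in\{1,\gamma,\gamma^2,\dots\}$ that passes the Armijo test
$$F_i(x^k+td^k)\le F_i(x^k)+\sigma t\langle g_i^k,d^k\rangle,\qquad i\in[m].$$
4. Set $x^{k+1}=x^k+t_kd^k$ and choose $B_{k+1}$.

In [3], step 1 has a separate rule for negative quotients, which cannot occur for convex objectives. As in [3], we suppose that the algorithm does not stop. For $i\in\mathcal L$ we have $\alpha_i^k=\alpha_{\min}$, and we set $\mu_i^k=0$ and $\delta_i=\alpha_{\min}$.

Step 2 amounts to minimizing $\tau+\frac12\|d\|_k^2$ subject to the linear constraints $\langle g_i^k,d\rangle/\alpha_i^k\le\tau$. The Karush-Kuhn-Tucker conditions give $\lambda^k\in\Delta_m$ with
$$\sum_{i\in[m]}\frac{\lambda_i^k}{\alpha_i^k}\,g_i^k=-B_kd^k.\tag{2}$$
By complementary slackness, $\tau=\sum_i\lambda_i^k\langle g_i^k,d^k\rangle/\alpha_i^k=-\|d^k\|_k^2$. Hence
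$$\langle g_i^k,d^k\rangle\le-\alpha_i^k\|d^k\|_k^2,\qquad i\in[m].\tag{3}$$

**Lemma 3.1.** *The directions $d^k$ tend to $0$, and for every $k$,*
$$F(x^{k+1})\preceq F(x^k)-\sigma t_k\|d^k\|_k^2\,\alpha^k,\tag{4}$$
$$t_k\ge\min\Big\{1,\ 2\gamma(1-\sigma)\min_{i\in\mathcal N}\frac{\alpha_i^k}{L_i^k}\Big\}.\tag{5}$$

*Proof.* Inequality (4) is the Armijo test combined with (3). A linear objective passes the test for every $t>0$. For $i\in\mathcal N$, (1) and (3) give
$$F_i(x^k+td^k)-F_i(x^k)-\sigma t\langle g_i^k,d^k\rangle\le t\Big(\frac{L_i^kt}2-(1-\sigma)\alpha_i^k\Big)\|d^k\|_k^2,$$
so $F_i$ passes whenever $t\le2(1-\sigma)\alpha_i^k/L_i^k$. Either $t_k=1$ or $t_k/\gamma$ was rejected, and (5) follows.

Since $B_0\preceq(b/a)B_k$, the same argument works with $bL_i^0/a$ in place of $L_i^k$. Thus $\inf_kt_k>0$. A strongly convex objective is bounded below, so (4) forces $d^k\to0$. ∎

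In [3] the safeguards $\alpha_{\min}$ and $\alpha_{\max}$ are taken sufficiently small and sufficiently large. The proofs there use this convention in the form
$$\mu_i^k\le\alpha_i^k\le L_i^k,\qquad i\in\mathcal N.\tag{S}$$
We use (S) for the rates only.

**Remark 3.1.** Adding (1) to its copy with $x$ and $y$ exchanged shows that the quotient in step 1 lies in $[\mu_i^k,L_i^k]$ for $i\in\mathcal N$. So (S) holds exactly when each of these intervals meets $[\alpha_{\min},\alpha_{\max}]$. This is the case for all $k$ if $\alpha_{\min}\le\delta_i$ and $\alpha_{\max}\ge bL_i^0/a$ for all $i\in\mathcal N$.

The convention cannot be dropped. For $m=n=1$, $F(x)=x^2/2$, $B_k=1$ and $\alpha_{\min}>1$, the iteration is $x^{k+1}=(1-t_k/\alpha_{\min})x^k$. This is arbitrarily slow when $\alpha_{\min}$ is large.

## 4 Convergence analysis

### 4.1 A level-set inequality

**Lemma 4.1.** *Let $\rho\ge0$ and $F(y)\preceq F(x^k)-\rho\delta$, and put $r=\|y-x^k\|_k$. Then*
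$$\sum_{i\in[m]}\frac{\lambda_i^k}{\alpha_i^k}\Big(\delta_i\rho+\frac{\mu_i^k}2r^2\Big)\le r\,\|d^k\|_k.\tag{6}$$

*Proof.* The lower bound in (1) gives $\delta_i\rho+\frac12\mu_i^kr^2\le\langle g_i^k,x^k-y\rangle$ for every $i$. Multiply by $\lambda_i^k/\alpha_i^k$ and sum. By (2), the right-hand side becomes $\langle B_kd^k,y-x^k\rangle$, which is at most $r\|d^k\|_k$ by the Cauchy-Schwarz inequality. ∎

### 4.2 Linear convergence

Put
$$S_k=\{y:F(y)\preceq F(x^k)\},\qquad\theta_k=\min_{i\in\mathcal N}\frac{\mu_i^k\delta_i^2}{(L_i^k)^3}.$$
The next result is [3, Theorem 5.3].

**Theorem 4.1.** *Under Assumption 3.1 with $\mathcal L=\emptyset$, Algorithm 1 has the following properties.*

*(i) The iterates $x^k$ converge to a Pareto solution.*

*(ii) With the convention (S),*
$$u_0^\delta(x^{k+1})\le\big(1-2\gamma\sigma(1-\sigma)\theta_k\big)\,u_0^\delta(x^k).$$

*Proof.* (i) Taking $\rho=0$ in (6) gives
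$$\|y-x^k\|_k\le\frac{2\alpha_{\max}}{\min_{i\in\mathcal N}\delta_i}\,\|d^k\|_k\qquad\text{for all }y\in S_k.\tag{7}$$
Since $d^k\to0$ and $aI\preceq B_k\preceq bI$, the diameters of the sets $S_k$ tend to $0$. These sets are closed, they are nested by (4), and $x^k\in S_k$. By Cantor's intersection theorem they have exactly one common point $x^*$, and $x^k\to x^*$. Any $y$ with $F(y)\preceq F(x^*)$ lies in every $S_k$, so it equals $x^*$. Thus $x^*$ is a Pareto solution.

(ii) Let $\eta=\theta_k^{1/3}$. From $\delta_i\le\mu_i^k\le\alpha_i^k\le L_i^k$ we get
$$\eta\le\frac{(\mu_i^k\delta_i^2)^{1/3}}{L_i^k}\le\frac{(\mu_i^k\delta_i)^{1/2}}{L_i^k}\le\frac{\alpha_i^k}{L_i^k}\le1,\qquad i\in\mathcal N.\tag{8}$$
In particular, (5) gives $t_k\ge\gamma(1-\sigma)\eta$.

Take any $y$ for which $\rho:=\min_i(F_i(x^k)-F_i(y))/\delta_i$ is positive. Then $r=\|y-x^k\|_k>0$. By the arithmetic-geometric mean inequality and (8),
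$$\frac1{\alpha_i^k}\Big(\delta_i\rho+\frac{\mu_i^k}2r^2\Big)\ge\frac{r\sqrt{2\rho\,\mu_i^k\delta_i}}{L_i^k}\ge r\eta\sqrt{2\rho}.$$
So (6) yields $\|d^k\|_k^2\ge2\eta^2\rho$. This is trivially true when $\rho\le0$, and the supremum over $y$ gives
$$\|d^k\|_k^2\ge2\eta^2u_0^\delta(x^k).\tag{9}$$
By (4) and $\delta\preceq\alpha^k$, every $F_i/\delta_i$ decreases by at least $\sigma t_k\|d^k\|_k^2$ in step $k$. Hence so does $u_0^\delta$, and
$$u_0^\delta(x^{k+1})\le u_0^\delta(x^k)-\gamma\sigma(1-\sigma)\eta\,\|d^k\|_k^2.\tag{10}$$
Inserting (9) into (10) proves (ii), because $\eta^3=\theta_k$. ∎

**Remark 4.1.** The argument also repairs two steps of the proof in [3]. That proof uses (5) without the cap at $1$. It also bounds $\min_i(\mu_i^k/L_i^k)\cdot\min_i(\delta_i/L_i^k)^2$ from below by $\theta_k$, which can fail when the two minima occur at different indices. For example, if the pairs $(\mu_i^k/L_i^k,\delta_i/L_i^k)$ are $(\frac12,\frac12)$ and $(1,\frac14)$, the product is $\frac1{32}$ while $\theta_k=\frac1{16}$. Theorem 4.1 shows that the stated constant is nevertheless correct, for all $\sigma,\gamma\in(0,1)$.

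### 4.3 Problems with linear objectives

Now let $\mathcal L\ne\emptyset$ and, as in [3], let $L_i^k\le L_i$ for $i\in\mathcal N$. Only the indices in $\mathcal N$ contribute curvature to (6), so we need a lower bound on their total weight
$$\omega_k=\sum_{i\in\mathcal N}\lambda_i^k.$$

Let $\epsilon$ be the distance from $0$ to the convex hull of the constant gradients $\nabla F_i$, $i\in\mathcal L$. It is positive, since by (3) each of these gradients has a negative inner product with $d^0$. Let $R$ be the diameter of $S_0$, which is finite by strong convexity. The constant used in [3] is
$$c=\Big(1+\frac ba\Big)\max_{i\in\mathcal N}\frac{\|\nabla F_i(x^0)\|+bL_iR}{\epsilon\,\delta_i}.$$

**Proposition 4.1.** *We have $\liminf_k\omega_k>0$. With the convention (S), also $\omega_k\ge1-c\alpha_{\min}$.*

*Proof.* A differentiable convex function that satisfies the upper bound in (1) with $B=I$ has an $L$-Lipschitz gradient [10, Theorem 2.1.5]. For $i\in\mathcal N$ this applies to $F_i$ with $L=bL_i$, so $\|g_i^k\|\le\|g_i^0\|+bL_iR$. In particular, $G_k:=\max_{i\in\mathcal N}\|g_i^k\|/\alpha_i^k$ is bounded. By (2) and the triangle inequality,
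$$\frac{(1-\omega_k)\epsilon}{\alpha_{\min}}\le\Big\|\sum_{i\in\mathcal L}\frac{\lambda_i^k}{\alpha_i^k}g_i^k\Big\|\le b\|d^k\|+\omega_kG_k.\tag{11}$$
Since $d^k\to0$, no subsequence of $\omega_k$ can tend to $0$.

Next, (3) gives $a\|d^k\|^2\le G_k\|d^k\|$. So the right-hand side of (11) is at most $(1+b/a)G_k$. Under (S) we have $\alpha_i^k\ge\delta_i$, and this bound is at most $c\epsilon$. ∎

The next result is [3, Theorem 5.4], where our vector $\delta$ is called $\delta^\alpha$. The minimum defining $\theta_k$ is printed there over $[m]$, but its entries are defined only on $\mathcal N$.

**Theorem 4.2.** *Under Assumption 3.1 with $\mathcal L\ne\emptyset$ and $L_i^k\le L_i$ for $i\in\mathcal N$, Algorithm 1 has the following properties.*

*(i) The iterates $x^k$ converge to a Pareto solution.*

*(ii) With the convention (S),*
$$u_0^\delta(x^{k+1})\le\big(1-2\gamma\sigma(1-\sigma)(1-c\alpha_{\min})\theta_k\big)\,u_0^\delta(x^k).$$

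*Proof.* (i) Taking $\rho=0$ in (6) gives (7) with its left-hand side multiplied by $\omega_k$. Since $\liminf_k\omega_k>0$, the diameters of the $S_k$ still tend to $0$. The rest of the proof of Theorem 4.1(i) applies unchanged.

(ii) The derivations of (8) and (10) did not use $\mathcal L=\emptyset$. Take $y$, $\rho>0$ and $r$ as before, and let $j$ minimize $(\delta_i\rho+\frac12\mu_i^kr^2)/\alpha_i^k$ over $i\in\mathcal N$. For $i\in\mathcal L$ this expression equals $\rho$. Using (6), then $\delta_j\le\alpha_j^k$, and then the arithmetic-geometric mean inequality with (8), we obtain
$$\begin{aligned}
r\|d^k\|_k&\ge\frac{\omega_k}{\alpha_j^k}\Big(\delta_j\rho+\frac{\mu_j^k}2r^2\Big)+(1-\omega_k)\rho\\
&\ge\frac1{\alpha_j^k}\Big(\delta_j\rho+\frac{\omega_k\mu_j^k}2r^2\Big)\ \ge\ r\eta\sqrt{2\omega_k\rho}.
\end{aligned}$$
Therefore $\|d^k\|_k^2\ge2\omega_k\eta^2u_0^\delta(x^k)$. Insert this into (10) and use $\omega_k\ge1-c\alpha_{\min}$. ∎

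## 5 Conclusions

Both linear convergence theorems for BBDMO_VM follow from the standard Armijo estimate and inequality (6). With zero margin, (6) shrinks the level sets to a Pareto solution. With positive margin, it bounds the merit function by the squared length of the direction. Linear objectives enter only through the weight $\omega_k$.

Two questions are left open.

- Is the cubic dependence on $L_i^k$ in $\theta_k$ necessary when $m\ge2$?
- Does an analogue of (6) give an equally short analysis of the composite methods in [2, 7]?

## References

1. J. Chen, G. Li, X. Yang. Variable metric method for unconstrained multiobjective optimization problems. arXiv:2207.07286, 2022.
2. J. Chen, L. Tang, X. Yang. Barzilai-Borwein proximal gradient methods for multiobjective composite optimization problems with improved linear convergence. arXiv:2306.09797, 2023.
3. J. Chen, L. Tang, X. Yang. Barzilai-Borwein descent methods for multiobjective optimization problems with variable trade-off metrics. arXiv:2309.06929, 2023.
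4. J. Chen, L. Tang, X. Yang. Preconditioned Barzilai-Borwein methods for multiobjective optimization problems. Optimization Online, 2024.
5. J. Chen, L. Tang, X. Yang. A subspace minimization Barzilai-Borwein method for multiobjective optimization problems. arXiv:2405.07996, 2024.
6. J. Chen, L. Tang, X. Yang. Scaled proximal gradient methods for multiobjective optimization: improved linear convergence and Nesterov's acceleration. arXiv:2411.07253, 2024.
7. J. Chen, X. Yang. Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions. arXiv:2606.26792, 2026.
8. J. Fliege, B. F. Svaiter. Steepest descent methods for multicriteria optimization. *Math. Methods Oper. Res.* 51, 479–494, 2000.
9. J. Fliege, A. I. F. Vaz, L. N. Vicente. Complexity of gradient descent for multiobjective optimization. *Optim. Methods Softw.* 34, 949–959, 2019.
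10. Y. Nesterov. *Introductory Lectures on Convex Optimization: A Basic Course.* Kluwer, 2004.
11. L. F. Prudente, D. R. Souza. A quasi-Newton method with Wolfe line searches for multiobjective optimization. *J. Optim. Theory Appl.* 194, 1107–1140, 2022.
12. H. Tanabe, E. H. Fukuda, N. Yamashita. Convergence rates analysis of a multiobjective proximal gradient method. *Optim. Lett.* 17, 333–350, 2023. Numbering as in arXiv:2010.08217.
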